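# Communication and memory lower bounds for approximate stability selection in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the selection probabilities of stability selection (SS) in $\ell_1$-regularized logistic regression. The replicated vector approximate message passing algorithm of Takahashi and Kabashima avoids refitting, but it inverts a large matrix at every iteration. We bound what any lighter replacement can achieve. Suppose that $\Theta(N)$ data points with $N$ features are split between two sites. For every fixed regularization strength and all small $\varepsilon$, root-mean-square accuracy $\varepsilon$ then requires $\Omega(N\min\{\varepsilon^{-2},N\})$ bits of communication in the worst case. For $\varepsilon\gg N^{-1/2}$, an algorithm with nearly linear memory therefore needs $\varepsilon^{-2}$ passes over the data, up to logarithmic factors. Naive refitting attains this on the same data. The hard datasets are dense, well-conditioned perturbations of a Gaussian design, in which every feature vector occurs once with each label. For the unperturbed design, the selection probabilities fluctuate on the exact scale $N^{-1/2}$, and resolving these fluctuations takes $\Omega(N^2)$ bits. The proofs use neither the replica method nor any complexity assumption.

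**Contents**

1. Introduction
2. Stability selection under a communication constraint
3. Cavity analysis of one resampled dataset
4. Macroscopic analysis
5. Application to the cost of stability selection
6. Summary and conclusion

## 1. Introduction

In high-dimensional regression, the variables chosen by LASSO [1] can change considerably when the data are perturbed. Stability selection (SS) [2] therefore ranks the variables by how often they are chosen under resampling.

Take logistic regression with data $(a_\mu,y_\mu)\in\mathbb R^N\times\{-1,1\}$, $\mu=1,\dots,M$. Let $c_\mu$ count the occurrences of point $\mu$ in a bootstrap sample. Let $\gamma_1,\dots,\gamma_N$ be independent and uniform on $\{\gamma_0,2\gamma_0\}$. The selection probabilities are

$$
\Pi_i=\mathrm{Prob}_{c,\gamma}[\hat x_i\ne0],\qquad
\hat x\in\arg\min_x\Big[\sum_\mu c_\mu\log\big(1+e^{-y_\mu a_\mu\cdot x}\big)+\sum_i\gamma_i|x_i|\Big].\tag{1}
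$$

Averaging over $B$ refits estimates them with error $O(B^{-1/2})$, so accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ refits.

Takahashi and Kabashima [3] replaced the refits by replicated vector approximate message passing (rVAMP). It converges quickly in their experiments, but each iteration inverts a matrix of order $\min\{M,N\}$. They identify this as a drawback and suggest two remedies: a self-averaging version of rVAMP, and variable augmentation in the style of the alternating direction method of multipliers (ADMM). The best outcome would be an algorithm that stores a few vectors, reads the data a few dozen times, and remains highly accurate when the features are correlated.

We show that this outcome is impossible in general. For fixed $\gamma_0$ and small $\varepsilon$, we construct datasets with $M=\Theta(N)$ on which accuracy $\varepsilon$ forces $\Omega(N\min\{\varepsilon^{-2},N\})$ bits to travel between the two halves of the data. A single refit on these datasets takes only $O(\log^2N)$ passes with $O(N\log N)$ bits of memory. For $\varepsilon\gg N^{-1/2}$, naive refitting is thus optimal on them, up to logarithms, in both communication and passes with nearly linear memory. The datasets contain each feature vector once with each label, so every selection is a false positive.

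Section 2 states the results. Section 3 analyzes one resampled dataset. Section 4 determines the fluctuations of $\Pi_i$ and its response to weak correlations. Section 5 deduces the lower and upper bounds, and section 6 discusses their scope.

### 1.1. Related work

Semi-analytic resampling goes back to Malzahn and Opper [4]. Obuchi and Kabashima [5] gave an inversion-free version for SS, derived for weakly correlated features. Large-system limits of resampled estimators on Gaussian designs have since been obtained by the replica method [6] and rigorously [7]. Yu, Chao and Cheng [8] found how many communication rounds suffice for a distributed multiplier bootstrap. These works analyze particular procedures. We know of no earlier communication or memory lower bound for computing (1).

The inversion in rVAMP supplies the diagonal of a covariance matrix. Seeger and Nickisch [9] observed that expectation propagation can fail when such diagonals are approximated cheaply. Amsel et al. [10] proved that stochastic probing is optimal for estimating a diagonal from matrix–vector products, and Musco et al. [11] gave conditional running-time bounds for related quantities. These results concern one step of one algorithm. They leave open whether the nonlinear average (1) can be reached by another route.

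The closest work in method is that of Hadar, Liu, Polyanskiy and Shayevitz [12] on estimating a correlation, which also gives a new proof of the gap-Hamming bound of Chakrabarti and Regev [13]. We use their main inequality, and our Lemma 6 is a variant of their Fisher information bound. Our main task is to show that bootstrap selection probabilities encode $\Theta(N)$ such correlations, with noise only $O(N^{-1/2})$.

Several other tools are familiar. These are the deletion of one feature [14], the Lipschitz dependence of residuals on the design [15], the robustness of Gaussian matrices to row erasures [16], and the use of symmetry to force large multiplicities [17].

### 1.2. Notations

We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $A_j$ for column $j$ of $A$. The letter $Z$ denotes a standard Gaussian variable. Mutual information $\mathsf I$ and relative entropy $\mathsf D$ are in nats. The constants $C$, and those implicit in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\gamma_0$. Throughout, $N$ is a multiple of 8 and is sufficiently large in terms of $\gamma_0$.

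## 2. Stability selection under a communication constraint

The vector $c$ in (1) may be multinomial with $M$ draws. It may also have independent Poisson entries of mean one, as in the derivation of rVAMP. All results hold for both laws.

Two sites each hold half of the data points. A *$b$-bit protocol* lets them exchange at most $b$ bits, with any number of rounds, any randomization and unlimited local computation. The transcript $\tau$, together with any shared randomness, determines an output $\hat\Pi\in[0,1]^N$. For a random dataset, the *error* of the protocol is

$$
\Big(\mathbb E\,\frac1N\sum_{i=1}^N(\hat\Pi_i-\Pi_i)^2\Big)^{1/2}.
$$

A lower bound for a random dataset is also a worst-case lower bound.

We now define the datasets. Put $m=N/2$ and $n=\alpha m$, where $\alpha$ is a large absolute integer fixed in section 3.3. Let $G$ be an $n\times N$ matrix with independent $\mathcal N(0,1/n)$ entries. Call its first $m$ columns *probes* and its last $m$ columns *anchors*. Let $U$ be the matrix of anchors, with upper and lower halves $U_1,U_2$, and set

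$$
J=\mathbf 1\{\|U\|\le2\}\begin{pmatrix}0&U_1U_2^\top\\U_2U_1^\top&0\end{pmatrix}.
$$

The block matrix equals $(UU^\top-U'U'^\top)/2$, where $U'$ is $U$ with its lower half negated. Hence $\|J\|\le2$.

For $0\le\theta\le1/6$ and $\sigma\in\{-1,1\}^m$, define $A$ by

$$
A_i=(I_n+\theta\sigma_iJ)G_i\quad(i\le m),\qquad A_j=G_j\quad(j>m).\tag{2}
$$

The dataset $D(\theta,\sigma)$ contains every row of $A$ twice, once with each label, so $M=2n=\alpha N$. The first site holds the points made from the upper half of $A$. At $\theta=0$ the features are independent Gaussians. In general, $\|A-G\|\le3\theta$ whenever $\|G\|\le3/2$.

**Theorem 1.** *There is an absolute constant $\alpha$ such that, for every $\gamma_0>0$, there are positive constants $\theta_0,\varepsilon_1,C_1$ with the following properties.*

*(i) On the dataset with $\theta=0$, each $\Pi_i$ has standard deviation $\Theta(N^{-1/2})$. Every protocol with error at most $\varepsilon_1N^{-1/2}$ uses $\Omega(N^2)$ bits.*

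*(ii) Let $\varepsilon_1N^{-1/2}\le\varepsilon\le\theta_0/C_1$ and $\theta=C_1\varepsilon$. There is a law of $\sigma$, independent of $G$, such that every protocol with error at most $\varepsilon$ on $D(\theta,\sigma)$ uses $\Omega(N/\varepsilon^2)$ bits.*

In (i), a single number that ignores the data has error $O(N^{-1/2})$. Improving on it by a sufficiently large constant factor costs $\Omega(1)$ bits per entry of the feature matrix.

A *streaming algorithm* reads the data points in order, those of the first site first, and retains $S$ bits between consecutive points. Its output is determined by its final state.

**Corollary.** *To attain error $\varepsilon\le\theta_0/C_1$ on the corresponding datasets of Theorem 1, a streaming algorithm with $T$ passes needs*

$$
TS=\Omega\big(N\min\{\varepsilon^{-2},N\}\big).
$$

*Suppose instead that an algorithm accesses the features only through $K$ matrix–vector products with $A$, $A^\top$ or entrywise functions of them. If the products are computed in $p$-bit arithmetic, with the contributions of the two halves rounded separately, then $Kp=\Omega(\min\{\varepsilon^{-2},N\})$, whatever memory is used.*

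Indeed, the two sites can simulate a pass with $2S$ bits and a product with $O(Np)$ bits.

The corollary applies to the algorithm of [5]. It also applies to self-averaging rVAMP when the linear systems are solved by conjugate gradients and the traces are estimated by probing. Theorem 1 itself covers ADMM schemes that exchange vectors between the sites, even if each site inverts its own matrices exactly.

**Theorem 2.** *Let $\theta\le\theta_0$, let $\sigma$ be arbitrary, and let $B\le N$. On $D(\theta,\sigma)$, naive refitting with $B$ resamples can be run in $O(B\log^2N)$ passes with $O(N\log N)$ bits of memory. Its squared error is at most $1/(2B)+C/N$.*

Thus Theorem 1(ii) is tight up to logarithmic factors once $\varepsilon$ exceeds a constant multiple of $N^{-1/2}$. So is the bound on passes with nearly linear memory.

## 3. Cavity analysis of one resampled dataset

### 3.1. Occupation numbers and residuals

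Let $c_\mu^+$ and $c_\mu^-$ be the occupation numbers of the two copies of row $\mu$. Put $w=c^++c^-$, $d=c^+-c^-$ and $\omega=(c,\gamma)$. With $z=Ax$ and $\phi(t)=\log\cosh(t/2)$, the objective in (1) is, up to an additive constant,

$$
F(x)=\sum_{\mu=1}^nw_\mu\phi(z_\mu)-\tfrac12\,d\cdot z+\sum_j\gamma_j|x_j|,\qquad F(0)=0.
$$

We have $0<\phi''\le1/4$ everywhere and $\phi''\ge1/6$ on $[-1,1]$.

The *residual* of a minimizer is the vector with entries $r_\mu=d_\mu/2-w_\mu\phi'(z_\mu)$. It satisfies $|r_\mu|\le w_\mu$. By strict convexity of $\phi$, all minimizers have the same residual. The optimality conditions are

$$
A_j\cdot r\in\gamma_j\,\partial|\hat x_j|\qquad(j=1,\dots,N).\tag{3}
$$

Consider two fits with the same $w$ and $d$, and let $\Delta$ denote differences between them. Put $\Gamma=-\Delta r\cdot\Delta z$. Each summand of $\Gamma$ is nonnegative, and

$$
(\Delta r_\mu)^2\le\frac{w_\mu}4\,(-\Delta r_\mu\Delta z_\mu).\tag{4}
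$$

Call $\omega$ *regular* if $\sum_\mu w_\mu^4\le100n$ and at least $n/4$ rows have $w_\mu=1$. In that case $|r|^2\le|w|^2\le10n$ and $n/4\le|d|^2\le10n$.

Under either resampling law, $\mathbb Ew_\mu^4\le94$ and $\mathrm{Prob}[w_\mu=1]\to2e^{-2}>1/4$. Both statistics in the definition have variance $O(n)$. In the multinomial case this follows from negative association [18], after writing $\mathbf 1\{w=1\}=\mathbf 1\{w\ge1\}-\mathbf 1\{w\ge2\}$. Hence $\omega$ is regular with probability $1-O(1/n)$.

### 3.2. Deleting a feature

Let $r^{(j)}$ be the residual of the problem without column $j$, and let $h_j=A_j\cdot r^{(j)}$.

**Lemma 1.** *The following hold for any matrix $A$ and any $\omega$. If $|h_j|<\gamma_j$, every minimizer has $\hat x_j=0$. If $|h_j|>\gamma_j$, every minimizer has $\hat x_j\neq0$. Moreover,*

$$
|A_j\cdot r|=\min\{|h_j|,\gamma_j\},\qquad
|r-r^{(j)}|^2\le\frac{w_{\max}}4\,|A_j\cdot r-h_j|\,|\hat x_j|.\tag{5}
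$$

*Proof.* If $|h_j|\le\gamma_j$, a minimizer of the reduced problem, extended by zero, satisfies (3). Hence $r=r^{(j)}$. If the inequality is strict, (3) forces $\hat x_j=0$.

If $|h_j|>\gamma_j$, a minimizer with $\hat x_j=0$ would have residual $r^{(j)}$ and would violate (3). So $\hat x_j\ne0$ and $|A_j\cdot r|=\gamma_j$.

Finally, compare the full and reduced fits. We have $\Gamma=-\sum_k(A_k\cdot\Delta r)\Delta x_k$. Subdifferentials are monotone, so $(A_k\cdot\Delta r)\Delta x_k\ge0$ for $k\ne j$. Thus $\Gamma\le|A_j\cdot r-h_j||\hat x_j|$, and (4) completes the proof. ∎

The matrix (2) has a density, so ties $|h_j|=\gamma_j$ have probability zero. Almost surely, for any choice of minimizers,

$$
\Pi_j=\mathrm{Prob}_\omega\big[|h_j|>\gamma_j\big].\tag{6}
$$

### 3.3. Dependence on the feature matrix

We first record a standard property of Gaussian matrices (compare [16]).

**Lemma 2.** *For $0<\beta\le1$ there is $t_\beta\in(0,1)$ with the following property. Let $X$ be a $p\times q$ standard Gaussian matrix with $q\le\beta p/2$. With probability at least $1-2e^{-2p}$, every submatrix formed by at least $\beta p$ rows has smallest singular value at least $t_\beta\sqrt p$.*

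*Proof.* We have $\|X\|\le4\sqrt p$ except with probability $e^{-2p}$. For small $t$, take a $t/4$-net of the unit sphere with at most $(9/t)^q$ points. For a net point $v$ and a set $S$ of $\lceil\beta p\rceil$ rows, the chi-square lower tail gives

$$
\mathrm{Prob}\big[|X_Sv|\le2t\sqrt p\,\big]\le(4et^2/\beta)^{\beta p/2}.
$$

The union of these events has probability at most $2^p(36et/\beta)^{\beta p/2}$, which is at most $e^{-2p}$ for small $t$. Outside the exceptional events, $|X_Sv|\ge t\sqrt p$ for all such $S$ and all unit vectors $v$. ∎

Fix a regular $\omega$. Let $\Lambda$ consist of the first $n/4$ rows with $w_\mu=1$. A constant $\beta$ will be chosen below. Given $\beta$, choose a constant $W$ with $100n/W^4\le\beta N/2$. Then the set $H=\{\mu:w_\mu>W\}$ of heavy rows has at most $\beta N/2$ elements. Put

$$
s_0=\tfrac14t_{1/2},\qquad s_1=\tfrac12t_\beta\sqrt{N/n},\qquad p_0=\tfrac12\mathrm{Prob}[|Z|\ge8\gamma_0+4].
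$$

Call $G$ *typical* for $\omega$ if the following conditions hold.

- **(G1)** $\|G\|\le3/2$.
- **(G2)** Every submatrix formed by at least $n/8$ rows of $\Lambda$ has smallest singular value at least $2s_0$.
- **(G3)** The vector $\xi=G^\top d/2$ satisfies $|\xi|^2\le4N$ and $\sum_j\xi_j^4\le20N$. At least $p_0N$ of its entries satisfy $|\xi_j|\ge2\gamma_0+1$.
- **(G4)** For every set $S$ of at least $\beta N$ columns and every $v\in\mathbb R^H$, we have $|G_{H,S}^\top v|\ge2s_1|v|$.

If $N\le n/16$, then $G$ is typical with probability $1-O(1/n)$. Condition (G1) is the usual Gaussian norm bound, and (G2) and (G4) follow from Lemma 2. Condition (G3) follows from Chebyshev's inequality, since the $\xi_j$ are independent centered Gaussians with variance in $[1/16,5/2]$.

Call a matrix *admissible* if it is obtained from a typical $G$ by adding a matrix of norm at most $3\theta_0$ and then deleting at most two columns. We require $3\theta_0\le\min\{1/2,s_0,s_1\}$. An admissible matrix then has norm at most 2, and it satisfies (G2) and (G4) with $s_0,s_1$ in place of $2s_0,2s_1$.

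**Lemma 3.** *One can choose an absolute $\alpha$, and then $\beta$ and $\theta_0$ depending on $\gamma_0$, so that the following hold for every regular $\omega$.*

*(a) For admissible $A$, the smooth part of $F$ is $\lambda$-strongly convex on $\{|x|\le\sqrt n/8\}$, where $\lambda=s_0^2/6$. The minimizer is unique, $|\hat x|\le\sqrt n/24$, and $|r|^2\ge n/128$.*

*(b) If $A$ and $\tilde A$ are admissible with the same columns deleted, their residuals satisfy $|r-\tilde r|\le C\sqrt n\,\|A-\tilde A\|$.*

*Proof. Step 1: localization.* If $|x|\le\sqrt n/8$, at most $n/16$ rows have $|z_\mu|>1$. The other rows of $\Lambda$ give strong convexity by (G2).

For small $\theta_0$, (G3) gives $|A^\top d/2|\le3\sqrt N$. On the same ball, therefore,

$$
F(x)\ge\lambda|x|^2/2-3\sqrt N\,|x|.
$$

Choose $\alpha$ so that $6\sqrt N/\lambda\le\sqrt n/24$, which also ensures $N\le n/16$. By convexity, $F(x)>0$ for all $|x|>\sqrt n/24$. This gives uniqueness and the bound on $\hat x$.

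A row of $\Lambda$ with $|z_\mu|\le1$ has $|r_\mu|\ge(1-\tanh\frac12)/2>1/4$. There are at least $n/8$ such rows, which proves (a).

*Step 2: many coefficients are large.* Let $v_j=\mathrm{sign}(\xi_j)$ on the retained columns with $|\xi_j|\ge2\gamma_0+1$, and let $v_j=0$ elsewhere. We have $\phi(t)\le\min\{t^2/8,|t|/2\}\le|t|^{3/2}$. Hölder's inequality with $\sum_\mu w_\mu^4\le100n$ gives, for $t>0$,

$$
F(tv)\le Ct^{3/2}n-t(p_0N-2)+C\theta_0tn.
$$

For small $\theta_0$ and a small constant $t$, this shows $F(\hat x)\le-\Omega(n)$. Also $F(\hat x)\ge-\xi\cdot\hat x-C\theta_0n$. After decreasing $\theta_0$, we obtain $\xi\cdot\hat x=\Omega(n)$.

Let $S_\eta=\{j:|\hat x_j|\ge\eta\}$. By (G3) and Hölder's inequality,

$$
\xi\cdot\hat x\le2\eta N+|S_\eta|^{1/4}(20N)^{1/4}\sqrt n.
$$

Hence $|S_\eta|\ge2\beta N$ for some constants $\eta,\beta>0$. Condition (G4) has not been used so far. We may therefore fix this $\beta$, then $W$ and $s_1$, and decrease $\theta_0$ accordingly.

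*Step 3: proof of (b).* Let $x,\tilde x$ be the two minimizers, and put $E=A-\tilde A$ and $\delta=\|E\|$. Monotonicity in (3) gives

$$
0\le(A^\top r-\tilde A^\top\tilde r)\cdot\Delta x=-\Gamma-\Delta r\cdot E\tilde x+\tilde r\cdot E\Delta x.
$$

Consequently,

$$
\Gamma\le C\delta\sqrt n\,(|\Delta r|+|\Delta x|).\tag{7}
$$

At least $n/8$ rows of $\Lambda$ have both $|z_\mu|\le1$ and $|\tilde z_\mu|\le1$. Each contributes at least $(\Delta z_\mu)^2/6$ to $\Gamma$. Since $\Delta z=A\Delta x+E\tilde x$, condition (G2) bounds $\Delta x$. Inequality (4) bounds $\Delta r$ outside $H$. Together they give

$$
|\Delta x|+|\Delta r_{H^c}|\le C(\sqrt\Gamma+\delta\sqrt n).\tag{8}
$$

It remains to treat the heavy rows. Claim (b) is trivial when $\delta$ exceeds a constant, so assume that $\delta$ is small. By (7), $\Gamma\le C\delta n$. Then (8) gives $|\Delta x|^2\le C\delta n\le\eta^2\beta N$.

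By Step 2, there is now a set $S$ of at least $\beta N$ columns on which $x$ and $\tilde x$ have the same nonzero sign. On $S$, condition (3) gives $A^\top r=\tilde A^\top\tilde r$, that is, $(A^\top\Delta r)_S=-(E^\top\tilde r)_S$. By (G4),

$$
s_1|\Delta r_H|\le2|\Delta r_{H^c}|+\delta|\tilde r|.
$$

So (8) holds with $\Delta r$ in place of $\Delta r_{H^c}$. Substituting (7) and solving the resulting quadratic inequality gives $|\Delta r|+|\Delta x|\le C\delta\sqrt n$. ∎

## 4. Macroscopic analysis

### 4.1. Setup

From here to the end of section 5.2, we condition $\omega$ on being regular. This changes every $\Pi_i$ by $O(1/n)$, uniformly in the data. The law of $\omega$ remains invariant under permutations of the rows and under exchanging $c_\mu^+$ with $c_\mu^-$ for any $\mu$.

Fix $\theta\le\theta_0$, the signs $\sigma$, and a probe $i$. Put

$$
X_i=\sqrt n\,G_i,\qquad R(\omega,G)=(I_n+\theta\sigma_iJ)\,r^{(i)}/\sqrt n.
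$$

Then $h_i=X_i\cdot R$, and $X_i$ is a standard Gaussian vector. The vector $R$ depends on neither $X_i$ nor $\gamma_i$, and $|R|^2\le18$. By Lemma 3, on the set of $G$ that are typical for $\omega$, we have $|R|^2\ge1/288$ and $R$ is $C$-Lipschitz in $G$ for the Frobenius norm.

Let $G^{(i)}$ denote the other columns of $G$. By (6),

$$
\mathbb E[\Pi_i\mid G^{(i)}]=\mathbb E_\omega\,\psi(|R|^2),\qquad
\psi(v)=\mathrm{Prob}_{Z,\gamma_i}\big[\sqrt v\,|Z|>\gamma_i\big].\tag{9}
$$

The function $\psi$ has bounded first and second derivatives, and $\psi'>0$ on $(0,\infty)$.

We use the Gaussian Poincaré inequality in the following form. If $f(G)$ is bounded by $C$ and is $C$-Lipschitz on a set of probability $1-O(1/n)$, then

$$
\mathrm{Var}\,f(G)=O(1/n).\tag{10}
$$

To see this, extend $f$ from that set to a bounded Lipschitz function, and recall that the entries of $G$ have variance $1/n$.

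### 4.2. Self-averaging of the selection probability

**Lemma 4.** *For every $\theta\le\theta_0$, every $\sigma$ and every probe $i$, we have $\mathrm{Var}_G\,\Pi_i=O(1/n)$.*

*Proof.* By Jensen's inequality and (10), the conditional mean (9) has variance $O(1/n)$.

For the conditional variance, take an independent copy $\omega'$ of $\omega$ and put $R'=R(\omega',G)$. Then

$$
\mathrm{Var}(\Pi_i\mid G^{(i)})=\mathbb E_{\omega,\omega'}\,\mathrm{Cov}_{X_i}\big(\mathbf 1\{|X_i\cdot R|>\gamma_i\},\ \mathbf 1\{|X_i\cdot R'|>\gamma_i'\}\big).
$$

Both indicators are even functions, so their Hermite expansions have no linear term. Their covariance is therefore at most the squared correlation of $X_i\cdot R$ and $X_i\cdot R'$. Using the lower bounds on $|R|$ and $|R'|$, and then (10) for $R\cdot R'$, we get

$$
\mathbb E\,\mathrm{Var}(\Pi_i\mid G^{(i)})\le C\,\mathbb E(R\cdot R')^2+\frac Cn\le C\,\mathbb E\,K(\omega,\omega')^2+\frac Cn,
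$$

where $K(\omega,\omega')=\mathbb E_G[R\cdot R']$. We bound the last expectation by symmetry.

For $s\in\{-1,1\}^n$, let $s\omega$ be obtained by exchanging $c_\mu^+$ and $c_\mu^-$ wherever $s_\mu=-1$. Write $\mathsf s=\mathrm{diag}(s)$. Replacing $G$ by $\mathsf sG$ replaces $J$ by $\mathsf sJ\mathsf s$ and $A$ by $\mathsf sA$. Since $\phi$ is even, $R(s\omega,\mathsf sG)=\mathsf sR(\omega,G)$. Hence

$$
K(s\omega,s\omega')=K(\omega,\omega').\tag{11}
$$

In the same way, $K$ is invariant under simultaneous row permutations that preserve the two halves. Finally, the substitution $x\mapsto-x$ shows that $R(s\omega,G)=-R(\omega,G)$ when $s=(-1,\dots,-1)$.

For $S\subseteq\{1,\dots,n\}$, let $\chi_S(s)=\prod_{\mu\in S}s_\mu$. With $s$ uniform, define

$$
R_S(\omega,G)=\mathbb E_s[\chi_S(s)R(s\omega,G)],\qquad
K_S(\omega,\omega')=\mathbb E_G[R_S(\omega,G)\cdot R_S(\omega',G)],\qquad
V_S=\mathbb E|R_S|^2.
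$$

Then $R=\sum_SR_S$ and $\sum_SV_S=\mathbb E|R|^2\le18$.

By (11), the cross terms with $S\ne S'$ vanish in $K$, so $K=\sum_SK_S$. The $K_S$ are orthogonal in $L^2(\omega,\omega')$, because $K_S(s\omega,\omega')=\chi_S(s)K_S(\omega,\omega')$. Cauchy–Schwarz gives $K_S(\omega,\omega')^2\le K_S(\omega,\omega)K_S(\omega',\omega')$. Therefore

$$
\mathbb EK^2\le\sum_SV_S^2\le18\max_SV_S.
$$

If $|S|$ is even, then $V_S=0$, since $R$ changes sign when all labels are exchanged. If $|S|$ is odd, then $S$ meets one half in an odd number of rows. This number is neither $0$ nor $n/2$, because $n/2$ is even. Permutations within that half therefore produce at least $n/2$ distinct sets with the same value of $V_S$. So $V_S\le36/n$, and $\mathbb EK^2=O(1/n)$. ∎

### 4.3. Response to correlation between the sites

The optimality conditions for the anchors constrain $U_1^\top r_1+U_2^\top r_2$, where $r_1,r_2$ are the two halves of the residual. This makes the two summands negatively correlated. To measure the effect, write $r=r^{(i)}$ in this subsection, and put

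$$
v=|r|^2/n,\qquad Q=r\cdot Jr/n,\qquad\kappa=-\mathbb E_{\theta=0}[\psi'(v)Q].
$$

**Lemma 5.** *We have $\kappa=\Omega(1)$. Moreover, the following hold for every probe $i$.*

*(a) At $\theta=0$, the variable $Y_i=X_i\cdot JX_i$ satisfies $\mathbb EY_i=0$, $\mathbb EY_i^2\le8n$ and $\mathbb E[Y_i\Pi_i]=-2\kappa$.*

*(b) After decreasing $\theta_0$, for all $\theta\le\theta_0$ and any fixed signs of the other probes,*

$$
\mathbb E[\Pi_i\mid\sigma_i=-1]-\mathbb E[\Pi_i\mid\sigma_i=+1]\ge3\theta\kappa.
$$

*Proof.* Let $\theta=0$, and let $u_\mu$ be the rows of $U$. The rows of $(G,c^+,c^-)$ are exchangeable, so we may average over the division into halves. Two distinct rows are separated with probability $n/(2(n-1))$. This gives

$$
\kappa=\frac1{2(n-1)}\,\mathbb E\Big[\mathbf 1\{\|U\|\le2\}\,\psi'(v)\Big(\sum_\mu r_\mu^2|u_\mu|^2-|U^\top r|^2\Big)\Big].
$$

We have $\max_\mu\big||u_\mu|^2-1/\alpha\big|\to0$ in probability. By bounded convergence and exchangeability of the anchors, for any anchor $j$,

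$$
\kappa=\frac1{2\alpha}\,\mathbb E\big[\psi'(v)\big(v-(G_j\cdot r)^2\big)\big]+o(1).
$$

Delete column $j$ as well, and call the new residual $r'$. Put $v'=|r'|^2/n$ and $h=G_j\cdot r'$. Given $r'$, the variable $h$ is $\mathcal N(0,v')$ and is independent of $\gamma_j$.

By (5), $(G_j\cdot r)^2=\min\{h^2,\gamma_j^2\}$. Also $w_{\max}\le Cn^{1/4}$, so (5) and Lemma 3(a) give $|r-r'|^2\le Cn^{3/4}(|h|+2\gamma_0)$ for typical $G$. Hence $v-v'\to0$ in probability, and

$$
\kappa=\frac1{2\alpha}\,\mathbb E\big[\psi'(v')\,(v'Z^2-\gamma_j^2)_+\big]+o(1).
$$

The integrand is nonnegative, and $v'\in[1/128,10]$ with probability tending to one. Thus $\kappa=\Omega(1)$.

For (a), we have $\mathrm{tr}\,J=0$, so $\mathbb EY_i=0$ and $\mathbb EY_i^2=2\,\mathbb E\,\mathrm{tr}\,J^2\le8n$. For fixed $J$, a unit vector $e$ and a bounded function $f$, decomposing $X_i$ along $e$ gives

$$
\mathbb E_{X_i}[Y_i\,f(X_i\cdot e)]=(e\cdot Je)\,\mathbb E[(Z^2-1)f(Z)].
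$$

Take $e=r/|r|$ and $f(t)=\mathrm{Prob}_{\gamma_i}[\sqrt v\,|t|>\gamma_i]$; the case $r=0$ contributes nothing. Differentiating the Gaussian density in its variance shows that the last expectation equals $2v\psi'(v)$. The right side is then $2\psi'(v)Q$, and averaging proves (a).

For (b), the residual $r$ does not depend on $\sigma_i$, and $|R|^2=v+2\theta\sigma_iQ+\theta^2|Jr|^2/n$. By (9), the difference in (b) equals $-4\theta\,\mathbb E[\psi'(v)Q]+O(\theta^2)$. For typical $G$, Lemma 3(b) shows that $r$ is within $C\theta\sqrt n$ of its value at $\theta=0$. The difference is therefore $4\theta\kappa+O(\theta^2+\theta/n)$. ∎

## 5. Application to the cost of stability selection

In proving Theorem 1, we may fix the random choices of the protocol without increasing its error. We therefore assume that it is deterministic. Its transcript has entropy at most $b$. Write $e_i^2=\mathbb E(\hat\Pi_i-\Pi_i)^2$.

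### 5.1. Independent features

**Lemma 6.** *Let $X,X'\in\mathbb R^p$ be independent standard Gaussian vectors. Suppose that they remain independent given a finitely valued variable $\tau$. For every fixed matrix $L$ with $\|L\|\le1$,*

$$
\mathbb E\big(\mathbb E[X\cdot LX'\mid\tau]\big)^2\le2\,\mathsf I(X,X';\tau).
$$

*Proof.* The matrix $L$ is a convex combination of orthogonal matrices, and the left side is convex in $L$. After rotating $X'$, it suffices to treat $L=I_p$.

Let $\bar X,\bar X'$ and $\Sigma,\Sigma'$ be the conditional means and covariances. Conditional independence gives

$$
p=\mathbb E(X\cdot X')^2=\mathbb E\,\mathrm{tr}\big[(\Sigma+\bar X\bar X^\top)(\Sigma'+\bar X'\bar X'^\top)\big]\ge\mathbb E\,\mathrm{tr}(\Sigma\Sigma')+\mathbb E(\bar X\cdot\bar X')^2.
$$

Applying $t\ge1+\log t$ to the eigenvalues of $\Sigma^{1/2}\Sigma'\Sigma^{1/2}$ gives

$$
\mathrm{tr}(\Sigma\Sigma')\ge p+\log\det\Sigma+\log\det\Sigma'.
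$$

A Gaussian maximizes entropy for a given covariance, so $\mathbb E[\log\det\Sigma+\log\det\Sigma']\ge-2\,\mathsf I(X,X';\tau)$. These three inequalities prove the lemma. ∎

*Proof of Theorem 1(i).* At $\theta=0$ all features are exchangeable. Lemma 4 bounds the standard deviation of $\Pi_i$ above by $C/\sqrt n$. Lemma 5(a) and Cauchy–Schwarz bound it below by $2\kappa/\sqrt{8n}$. The $O(1/n)$ change made in section 4.1 affects neither order.

Given $U$, the inputs of the two sites are independent. They remain independent given $\tau$, because the inputs producing a given transcript form a product set. Put $\mathsf I_i=\mathsf I(X_i;\tau\mid U)$. The probes are independent given $U$, so

$$
\sum_{i\le m}\mathsf I_i\le b.
$$

The variable $Y_i$ is a bilinear form of norm at most 4 in the two halves of $X_i$. Lemma 6, applied conditionally on $U$, gives $\mathbb E(\mathbb E[Y_i\mid\tau,U])^2\le32\,\mathsf I_i$. Since $\hat\Pi_i$ is a function of $\tau$, Lemmas 4 and 5(a) give

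$$
\begin{aligned}
2\kappa&\le\big|\mathbb E[Y_i(\hat\Pi_i-\mathbb E\Pi_i)]\big|+\big|\mathbb E[Y_i(\Pi_i-\hat\Pi_i)]\big|\\
&\le\sqrt{32\,\mathsf I_i}\,\Big(e_i+\frac C{\sqrt n}\Big)+\sqrt{8n}\,e_i.
\end{aligned}\tag{12}
$$

After the conditioning of section 4.1, the error is at most $2\varepsilon_1N^{-1/2}$. At least $N/4$ probes therefore have $e_i\le4\varepsilon_1N^{-1/2}$. Choose $\varepsilon_1$ so that $\sqrt{8n}\,e_i\le\kappa$ for these probes. Then (12) gives $\mathsf I_i=\Omega(n)$ for each of them, and so $b=\Omega(N^2)$. ∎

### 5.2. Correlated features

We use the following consequence of [12, equation (10) and Theorems 4 and 5].

> Suppose that two sites hold the two components of finitely many independent pairs of standard Gaussians, each pair jointly Gaussian with correlation $\rho$. If $P_\rho$ is the law of the transcript of a $b$-bit protocol, with private randomness allowed, then $\mathsf D(P_\rho\|P_0)\le\rho^2b$.

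The same bound holds when the pairs have different correlations $\rho_k$ with $|\rho_k|\le\rho$. Indeed, the second site can replace its $k$th input $X_k'$ by $t_kX_k'+\sqrt{1-t_k^2}\,Z_k$, where $t_k=\rho_k/\rho$ and the $Z_k$ are private Gaussians. This turns correlation $\rho$ into $\rho_k$ and leaves the independent law unchanged.

*Proof of Theorem 1(ii).* We first choose the law of $\sigma$. Let $f_\pm(k)$ be the mean of $\Pi_i$ when $\sigma_i=\pm1$ and exactly $k$ other probes have sign $+1$. This is well defined by exchangeability. Since $0\le f_+\le1$, telescoping gives an integer $k\in(m/4,3m/4]$ with $f_+(k)-f_+(k-1)\ge-2/m$. Let $\sigma$ be uniform among the vectors with exactly $k$ positive entries.

Given $\sigma$, the mean of $\Pi_i$ is $\pi_+=f_+(k-1)$ if $\sigma_i=+1$, and $\pi_-=f_-(k)$ otherwise. Since $\theta=\Omega(N^{-1/2})$, Lemma 5(b) gives

$$
\pi_--\pi_+\ge3\theta\kappa-2/m\ge2\theta\kappa.
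$$

Next we show that the transcript reveals most of $\sigma$. Guess $\sigma_i$ by comparing $\hat\Pi_i$ with $(\pi_++\pi_-)/2$. By Lemma 4 and Markov's inequality, the guess is wrong with probability at most $(2e_i^2+C/n)/(\theta\kappa)^2$.

After the conditioning of section 4.1, the error is at most $2\varepsilon$. The average of these probabilities over the probes is therefore at most

$$
\frac{16\varepsilon^2+C/n}{(C_1\varepsilon\kappa)^2}\le\frac1{10},
$$

provided that $C_1$ is large. Let $\mathsf h$ be the binary entropy. Fano's inequality for each coordinate, together with concavity of $\mathsf h$, gives

$$
\mathsf I(\sigma;\tau)\ge\log\binom mk-m\,\mathsf h(\tfrac1{10})\ge m\big[\mathsf h(\tfrac14)-\mathsf h(\tfrac1{10})\big]-\log(m+1)\ge\frac m5.\tag{13}
$$

Finally, we bound this information from above. Fix $U$ and $\sigma$. Rotate the two halves of every probe column $A_i$ into the left and right singular bases of the off-diagonal block of $J$. The result consists of independent Gaussian pairs, with one component at each site.

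For a singular value $\ell\le2$, both components have variance $(1+\theta^2\ell^2)/n$, and their covariance is $2\theta\sigma_i\ell/n$. All correlations are thus at most $4\theta$ in absolute value, and the marginal law at each site does not depend on $\sigma$.

Let $P^0_U$ be the law of $\tau$ when the two inputs are drawn independently from these marginals. Since $\sigma$ is independent of $U$, the quoted inequality gives

$$
\mathsf I(\sigma;\tau)\le\mathsf I(\sigma;\tau\mid U)\le\mathbb E\,\mathsf D\big(P_{\tau\mid\sigma,U}\,\big\|\,P_U^0\big)\le16\theta^2b.
$$

Together with (13), this yields $b\ge m/(80\theta^2)=\Omega(N/\varepsilon^2)$. ∎

The proof uses $\hat\Pi_i$ only to compare it with a fixed threshold, which is how SS uses selection probabilities to choose variables.

### 5.3. Comparison with naive refitting

*Proof of Theorem 2.* We return to the original law of $\omega$. With probability $1-O(1/n)$, the vector $\omega$ is regular, $w_{\max}\le C\log n$, and $G$ is typical. We describe one refit on this event. Outside it, the refit may stop with an arbitrary answer if it exceeds its resources.

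Store $\omega$, and run proximal gradient descent from $x=0$ with step size $1/w_{\max}$. Each step takes one pass to accumulate the gradient. Rounding the stored numbers to $O(\log n)$ bits makes the Euclidean error of each step at most $n^{-10}$.

The Hessian of the smooth part of $F$ is at most $w_{\max}I_N$. By Lemma 3(a), it is at least $\lambda I_N$ on the ball of radius $\sqrt n/12$ about $\hat x$. On this ball, an exact step contracts the distance to $\hat x$ by the factor $1-\lambda/w_{\max}$. The initial distance is at most $\sqrt n/24$. Hence the iterates stay in the ball and are within $n^{-6}$ of $\hat x$ after $O(\log^2n)$ passes.

Declare feature $j$ selected if the final iterate has $|x_j|>n^{-6}$. This can be wrong only if $0<|\hat x_j|\le2n^{-6}$. By (5) and $|A_j|\le2$,

$$
|A_j\cdot r-h_j|^2\le4|r-r^{(j)}|^2\le w_{\max}\,|A_j\cdot r-h_j|\,|\hat x_j|.
$$

A wrong decision therefore implies the event

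$$
\mathcal E=\big\{\gamma_j\le|h_j|\le\gamma_j+n^{-5},\ \|U\|\le3/2,\ \|A\|\le2\big\}.
$$

We show that $\mathrm{Prob}[\mathcal E]\le2/n$ for each fixed $\omega$. Up to a constant, the log-density of $A$ is

$$
-\frac n2\sum_{l>m}|A_l|^2-\sum_{i\le m}\Big[\frac n2\big|(I_n+\theta\sigma_iJ)^{-1}A_i\big|^2+\log\det(I_n+\theta\sigma_iJ)\Big].
$$

Multiply column $j$ of $A$ by $t\in[1,1+n^{-3}]$, keeping the other columns fixed. On $\mathcal E$, this changes $A$ and $J$ by $O(t-1)$ in operator norm. The log-density changes by $O(n^2(t-1))=O(1/n)$, and the Jacobian is at least one. So the image of $\mathcal E$ has probability at least $\mathrm{Prob}[\mathcal E]/2$.

The same map multiplies $h_j$ by $t$. The images for $t=1+kn^{-4}$, $k=0,\dots,n-1$, are therefore disjoint. This proves $\mathrm{Prob}[\mathcal E]\le2/n$.

Each computed indicator is thus wrong with probability $O(1/n)$. Run $B$ independent refits in turn, keeping one counter per feature. The average of the exact indicators has mean squared error at most $1/(4B)$. The fraction of wrong indicators has second moment $O(1/n)$. The total squared error is at most $1/(2B)+C/N$. ∎

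## 6. Summary and conclusion

We determined, up to logarithmic factors, the communication needed for SS on a family of dense, nearly Gaussian logistic regression problems with paired labels. For small accuracy $\varepsilon$ above a constant multiple of $N^{-1/2}$, it is $N/\varepsilon^2$ bits, and naive refitting attains it. Below a smaller constant multiple of $N^{-1/2}$, independent Gaussian features already require $\Omega(N^2)$ bits. Consequently, no variant of rVAMP with nearly linear memory can guarantee a polynomial saving in passes over naive refitting on these datasets.

The results bound communication, passes and finite-precision matrix–vector products. They do not bound the running time of algorithms that keep a quadratic amount of information, such as rVAMP itself or its self-averaging version with a stored singular value decomposition. We also make no claim about the accuracy of those algorithms. Our ratio $M/N$ is a large constant. Appending zero columns extends the communication bounds to any smaller fixed ratio, including $M<N$, with constants depending on that ratio.

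The pairing of labels is essential to the proof of Lemma 4, because it removes the resampling mean of the field $h_i$. When the labels are drawn from a logistic model, as in the synthetic experiments of [3], one expects this mean to fluctuate at order one. Whether $N^{-1/2}$ is also the best accuracy attainable with $o(N^2)$ bits in that setting remains open.
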